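# The Worst-Case Asymmetry of One-Step Prediction Sets in Noisy Norm-Bounded Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shape of the set of next states compatible with $t$ measured transitions of an $n$-dimensional linear system. The input matrix is known, while the state matrix and the matrix of noise samples each have bounded spectral norm. A convex set in $\mathbb R^n$ can have Minkowski asymmetry $n$. We prove that the worst-case asymmetry of a prediction set is only $\big(\frac2\pi\ln d+O(1)\big)^2$, where $d=\min\{n,t\}$. As a consequence, every nonempty prediction set is within a factor $O(\sqrt d\,\ln(d+1))$ of an ellipsoid, and we show that no factor below $\sqrt d$ works for all data. The lower bounds use fully actuated systems whose data nearly saturate both priors. By contrast, the worst-case asymmetry is at least $d-1$ for the set of consistent state matrices, and it equals $n$ for prediction under three norm bounds.

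## I. Introduction

When data are scarce or noisy, a data-driven controller must account for a whole set of models. For an energy bound on the noise, this set is described by one quadratic matrix inequality [2], [3]. If bounded, it is centrally symmetric, and its center is an optimal estimate in every norm [4]. Prior knowledge can be added as a further inequality [5], but the two constraints usually have different centers, and the symmetry is lost. Results on worst-case recovery over two *concentric* hyperellipsoids [6] do not describe this effect.

Vanelli, Monshizadeh and Hendrickx [1] combine a noise bound with a norm bound on the state matrix, and characterize the possible next states directly through interpolation conditions. Without noise they obtain an ellipsoid. With noise they obtain a convex set described by matrix completions, and a planar example leads them to suggest that an ellipsoid may still approximate it well.

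We ask a more basic question: *does the prediction set have an approximate center?* A simplex in $\mathbb R^n$ shows what can go wrong. Whichever point is reported as the prediction, there is a direction in which the possible error on one side is at least $n$ times that on the other. Every symmetric uncertainty description, whether an ellipsoid, a box or a zonotope, then loses a factor $n$. To our knowledge, no better bound was available for the sets in [1].

With $d=\min\{n,t\}$, our results are as follows.

*1) Asymmetry:* The worst-case asymmetry of a one-step prediction set is $(4/\pi^2+o(1))\ln^2 d$ as $d\to\infty$ (Theorem 1). The upper bound holds whenever the set is nonempty, with no rank or excitation condition. The matching examples are fully actuated.

*2) Ellipsoidal approximation:* The worst-case approximation factor lies between $\sqrt d$ and $O(\sqrt d\,\ln(d+1))$ (Theorem 2). We do not close this logarithmic gap.

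*3) Limits of the phenomenon:* No logarithmic bound holds for the set of consistent models, or for prediction with three bounded components (Proposition 5).

The main idea is that finitely many inequalities defining a prediction set can be joined by a polynomial curve of valid inequalities. This turns the geometric question into one about a scalar nonnegative polynomial with prescribed values.

Section II states the problem. Section III treats general interpolation with two bounds, and Section IV applies the results to linear systems and constructs the extremal examples. Section V lists the remaining questions.

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. A *contraction* is a matrix of norm at most one. Ellipsoids may be lower-dimensional, and compact sets converge in the Hausdorff metric. A *form of degree $k$* is a function of an angle $\phi$ given by a homogeneous polynomial of degree $k$ in $(\cos\phi,\sin\phi)$. We set

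$$\Lambda_k:=\frac1k\sum_{j=1}^k\frac1{\sin\frac{(2j-1)\pi}{2k}}=\frac2\pi\ln k+O(1).\tag{1}$$

The estimate holds because $1/\sin\phi-1/\phi-1/(\pi-\phi)$ is bounded on $(0,\pi)$. The arithmetic–harmonic mean inequality gives $\Lambda_k\ge k\sin\frac{\pi}{2k}\ge\sqrt2$ for $k\ge2$.

## II. Problem setting

As in [1], the system is

$$x_{k+1}=Ax_k+Bu_k+v_k,\qquad x_k\in\mathbb R^n,$$

where $B$ is known, while $A$ and the noise $v_k$ are not. From $t\ge1$ transitions we form

$$X=[x_{t-1}\ \cdots\ x_0],\qquad X_+=[x_t\ \cdots\ x_1],\qquad U=[u_{t-1}\ \cdots\ u_0].$$

Then $Y:=X_+-BU$ equals $AX+V$, where $V$ collects the noise samples.

### A. Prior knowledge and prediction set

Fix $L>0$ and $\alpha\ge0$, and put $\beta=\alpha\sqrt{t+1}$. The prediction set of [1] is

$$\mathcal X_+(u)=\{Ax_t+Bu+v:\ \|A\|\le L,\ \|[v\ \ V]\|\le\beta,\ Y=AX+V\}.\tag{2}$$

The state matrices that occur in (2) form the *model set*

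$$\mathcal M=\{A:\ \|A\|\le L,\ \|Y-AX\|\le\beta\}.$$

Both sets are compact and convex.

### B. Measures of shape

Let $K$ be a nonempty compact convex set. Its *Minkowski asymmetry* $s(K)$ is the least $s\ge1$ for which some point $\hat y\in K$, called a *center*, satisfies

$$\hat y-K\subseteq s\,(K-\hat y).$$

This says that $\hat y+(\hat y-y)/s\in K$ for all $y\in K$. Equivalently,

$$\max_K\ell\le(1+s)\,\ell(\hat y)\tag{3}$$

for every affine function $\ell$ that is nonnegative on $K$. It suffices to check (3) on any family of affine functions whose nonnegativity defines $K$.

The *ellipsoidal factor* $\rho(K)$ is the least $\rho\ge1$ such that $\bar y+E\subseteq K\subseteq\bar y+\rho E$ for some point $\bar y$ and some ellipsoid $E$ centered at the origin. In $\mathbb R^n$ one has $s\le\rho\le n$. An $n$-simplex has $s=n$, and an $n$-cube has $\rho=\sqrt n$ [7], [8].

Affine maps do not increase $s$ or $\rho$. Both quantities are also lower semicontinuous, as one sees by taking convergent subsequences of centers and ellipsoids. We call $K$ *attainable* from a family of sets if it is a limit of affine images of members of the family. In that case, $s(K)$ and $\rho(K)$ are lower bounds for the corresponding suprema over the family. Limits and affine images of attainable sets are again attainable.

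### C. Objectives

We want to estimate

$$s_{n,t}:=\sup s(\mathcal X_+(u)),\qquad \rho_{n,t}:=\sup\rho(\mathcal X_+(u)).$$

The suprema range over all $B$, $L$, $\alpha$ and data for which (2) is nonempty. The input $u$ only translates the set.

## III. Interpolation conditions and symmetry

Given $Y\in\mathbb R^{n\times t}$, $Z_i\in\mathbb R^{m_i\times t}$ and $z_i\in\mathbb R^{m_i}$, the *$N$-bound prediction set* is

$$\mathcal P=\Big\{\sum_{i=1}^NM_iz_i:\ Y=\sum_{i=1}^NM_iZ_i,\ \ \|M_i\|\le1\text{ for all }i\Big\}.\tag{4}$$

The bounds $M_i^\top M_i\preceq\Gamma_i$ of [1, Prop. 3] take this form after multiplying $z_i$ and $Z_i$ by $\Gamma_i^{1/2}$. We recall the interpolation condition for one bound.

**Proposition 1** (Douglas [9]; see [1, Prop. 1]). *There is a contraction $M$ with $Y=MZ$ if and only if $Y^\top Y\preceq Z^\top Z$.*

For the rest of this section, $N=2$ and $\mathcal P\neq\emptyset$. For $\theta\in(0,1)$ and $(a,c,w)\in\mathbb R\times\mathbb R^t\times\mathbb R^n$, define

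$$J_y(\theta;a,c,w)=\frac{\|az_1+Z_1c\|^2}{\theta}+\frac{\|az_2+Z_2c\|^2}{1-\theta}+\|w\|^2-2w^\top(ay+Yc).$$

The *test* with parameters $(\theta,c,w)$ is the affine function $\ell(y)=J_y(\theta;1,c,w)$. Its gradient is $-2w$. The following preparatory lemma is a short consequence of matrix spectral factorization.

**Lemma 1.** *Let $\bar Y=[y\ \ Y]$, $\bar Z_i=[z_i\ \ Z_i]$ and $G_i=\bar Z_i^\top\bar Z_i$. The following are equivalent:*

1. *$y\in\mathcal P$;*
2. *$\bar Y^\top\bar Y\preceq G_1/\theta+G_2/(1-\theta)$ for all $\theta\in(0,1)$;*
3. *$J_y(\theta;a,c,w)\ge0$ for all $\theta\in(0,1)$ and all $a,c,w$;*
4. *$\ell(y)\ge0$ for every test $\ell$.*

*Proof.* Minimizing over $w$ shows that 2 and 3 are equivalent. Homogeneity and continuity in $(a,c,w)$ show that 3 and 4 are equivalent. Statement 1 implies 2 by the triangle inequality and the scalar bound $(b_1+b_2)^2\le b_1^2/\theta+b_2^2/(1-\theta)$.

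Now assume 2. Taking $\theta=1/(1+\sigma^2)$ gives

$$\sigma^4G_1+\sigma^2(G_1+G_2-\bar Y^\top\bar Y)+G_2\succeq0\qquad\text{for all }\sigma\in\mathbb R.$$

A real symmetric matrix polynomial of degree at most four that is positive semidefinite on $\mathbb R$ equals $H(\sigma)^\top H(\sigma)$ for some real rectangular $H(\sigma)=H_0+\sigma H_1+\sigma^2H_2$ [10]. Comparing coefficients, we get $H_2^\top H_2=G_1$, $H_0^\top H_0=G_2$ and

$$\bar Y^\top\bar Y=(H_2-H_0)^\top(H_2-H_0)-H_1^\top H_1.$$

Proposition 1 provides contractions $C,C_1,C_2$ with $\bar Y=C(H_2-H_0)$, $H_2=C_1\bar Z_1$ and $H_0=C_2\bar Z_2$. The matrices $M_1=CC_1$ and $M_2=-CC_2$ show that $y\in\mathcal P$. ∎

We also need an inequality for scalar forms, which is proved in Appendix A.

**Lemma 2.** *Let $\psi_1<\phi_1<\dots<\psi_k<\phi_k<\psi_1+\pi$, and let $R$ be a nonzero real form of degree $2k$ that vanishes at these $2k$ points. If the nonnegative forms $T_0,T_1,\dots,T_k$ of degree $2k-2$ agree at every $\psi_j$, then*

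$$\sum_{i=1}^k\frac{T_i(\phi_i)}{|R'(\phi_i)|}\le\Lambda_k^2\sum_{i=1}^k\frac{T_0(\phi_i)}{|R'(\phi_i)|}.$$

The next result is the core of the paper. For comparison, the $m$ barycentric coordinates of a simplex sum to one, while their maxima sum to $m$. For tests, the factor $m$ drops to $O(\ln^2m)$.

**Proposition 2** (Balanced tests). *Let $\ell_1,\dots,\ell_m$, $m\ge2$, be tests with parameters $(\theta_i,c_i,w_i)$. Suppose that $\lambda_i>0$, $\sum_i\lambda_i=1$ and $\sum_i\lambda_iw_i=0$, so that $\sum_i\lambda_i\ell_i$ is a constant $\gamma$. Then*

$$\sum_{i=1}^m\lambda_i\max_{\mathcal P}\ell_i\le\Lambda_{2m}^2\,\gamma.\tag{5}$$

*Proof.* Moving $\theta_i$ changes only the constant term of $\ell_i$, and does so continuously. We may therefore assume $\theta_1<\dots<\theta_m$.

*Step 1: a curve through the tests.* Let $q(\theta)=\prod_i(\theta-\theta_i)$ and define

$$\big(a(\theta),c(\theta),w(\theta)\big)=\sum_{i=1}^m\lambda_i\,\frac{q(\theta)}{\theta-\theta_i}\,(1,c_i,w_i).$$

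The polynomial $a$ has degree $m-1$, and $c$ has degree at most $m-1$. Since $\sum_i\lambda_iw_i=0$, the degree of $w$ is at most $m-2$. At $\theta_i$ the curve takes the value $\lambda_iq'(\theta_i)(1,c_i,w_i)$. In particular, the numbers $a(\theta_i)$ alternate in sign, so $a$ has one zero $\tau_j$ in each interval $(\theta_j,\theta_{j+1})$.

For $y\in\mathcal P$, put

$$p_y(\theta)=\theta(1-\theta)\,J_y\big(\theta;a(\theta),c(\theta),w(\theta)\big).$$

By the degree bounds above, this is a polynomial of degree at most $2m-1$. It is nonnegative on $[0,1]$ by Lemma 1, and

$$p_y(\theta_i)=\theta_i(1-\theta_i)\,\lambda_i^2\,q'(\theta_i)^2\,\ell_i(y).\tag{6}$$

The only term of $p_y$ that involves $y$ is $-2\theta(1-\theta)a(\theta)w(\theta)^\top y$. Hence *the values of $p_y$ at $0,\tau_1,\dots,\tau_{m-1},1$ do not depend on $y$.*

*Step 2: passing to angles.* Set $k=2m$. After homogenizing with $\cos^2\phi+\sin^2\phi=1$, the functions

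$$T_y(\phi)=p_y(\sin^2\phi),\qquad R(\phi)=\sin\phi\,\cos\phi\;a(\sin^2\phi)\,q(\sin^2\phi)$$

are forms of degrees $2k-2$ and $2k$, and $T_y\ge0$.

The zeros of $R$ in $[0,\pi)$ fall into two groups. There are $k$ points $\psi_j$ at which $\sin^2$ belongs to $\{0,\tau_1,\dots,\tau_{m-1},1\}$, and $k$ points $\phi_l$ at which it belongs to $\{\theta_1,\dots,\theta_m\}$. The groups interlace, starting with $\psi_1=0$. By Step 1, all the forms $T_y$ agree at the points $\psi_j$.

Each $\theta_i$ corresponds to two points $\phi_l$. At both of them,

$$R'(\phi_l)=2\theta_i(1-\theta_i)\,\lambda_i\,q'(\theta_i)^2,$$

so (6) gives $T_y(\phi_l)/|R'(\phi_l)|=\lambda_i\ell_i(y)/2$. Assign to these two points the form $T_{y_i}$, where $y_i$ maximizes $\ell_i$ over $\mathcal P$, and take $T_0=T_y$ for any $y\in\mathcal P$. The conclusion of Lemma 2 is then (5). ∎

**Proposition 3.** *Every nonempty two-bound prediction set satisfies*

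$$1+s(\mathcal P)\le\Lambda_{2r+2}^2,\qquad\rho(\mathcal P)\le2\sqrt r\,\Lambda_{2r+2},\qquad\text{where } r=\min\{n,t+1\}.$$

*Proof.* We prove the first bound here and the second in Appendix B.

Suppose first that $r=n$, and put $\kappa=\Lambda_{2n+2}^2$. We follow the classical use of Helly's theorem to find a center. For each test, consider the closed convex set

$$\mathcal H_\ell=\{y\in\mathbb R^n:\ \kappa\,\ell(y)\ge\max_{\mathcal P}\ell\}.$$

Suppose that $n+1$ of these sets have no common point. By Farkas' lemma, some convex combination $\sum_i\lambda_i(\kappa\ell_i-\max_{\mathcal P}\ell_i)$ is a negative constant. In particular, $\sum_i\lambda_iw_i=0$. Discard the zero weights and, if necessary, split one weight among copies of its test, so that there are $n+1$ positive weights. This contradicts Proposition 2.

By Helly's theorem, every finite subfamily therefore has a common point. Tests whose vectors $w$ are the signed coordinate vectors give a bounded intersection. By compactness, some $\hat y$ lies in all the sets $\mathcal H_\ell$. Lemma 1 shows that $\hat y\in\mathcal P$ and that the tests define $\mathcal P$, so (3) gives $1+s(\mathcal P)\le\kappa$.

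Now let $n>t+1$. Multiplying $Y$ and the $M_i$ on the left by an orthogonal matrix, we may assume that only the first $t$ rows of $Y$ are nonzero. Let $\mathcal P_0\subset\mathbb R^{t+1}$ be the prediction set obtained by keeping the first $t+1$ rows. By Lemma 1, membership depends only on $\bar Y^\top\bar Y$. Thus $\mathcal P_0$ is invariant under reflection of its last coordinate, and

$$\mathcal P=\{(y',y'')\in\mathbb R^t\times\mathbb R^{n-t}:\ (y',\|y''\|)\in\mathcal P_0\}.\tag{7}$$

The centers of $\mathcal P_0$ form a convex set by (3), so one of them has the form $(\hat y',0)$. Every point of $\mathcal P$ lies in a rotated copy of $\mathcal P_0$ that is contained in $\mathcal P$ and has this same center. Therefore $s(\mathcal P)\le s(\mathcal P_0)$, and the first case applies to $\mathcal P_0$. ∎

## IV. The shape of prediction sets in LTI systems

Throughout this section, $d=\min\{n,t\}$ and $r=\min\{n,t+1\}$, so that $d\le r\le d+1$.

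### A. Asymmetry and ellipsoidal approximation

**Theorem 1** (Worst-case asymmetry). *For all $n,t\ge1$,*

$$\Lambda_d^2\le1+s_{n,t}\le\Lambda_{2r+2}^2.$$

*In particular, $\sqrt{s_{n,t}}=\frac2\pi\ln d+O(1)$, uniformly in $n$ and $t$.*

**Theorem 2** (Ellipsoidal approximation). *For all $n,t\ge1$,*

$$\sqrt d\le\rho_{n,t}\le2\sqrt r\,\Lambda_{2r+2}.$$

*Proof of the upper bounds.* In (4), take $[z_1\ \ Z_1]=L\,[x_t\ \ X]$ and $[z_2\ \ Z_2]=\beta I_{t+1}$. Writing $A=LM_1$ and $[v\ \ V]=\beta M_2$, we get $\mathcal X_+(u)=Bu+\mathcal P$. Proposition 3 applies. ∎

The lower bounds are proved in Section IV-B. The asymptotic formula then follows from (1).

**Example 1.** For $n=t=100$, the worst-case asymmetry lies between $14$ and $18$. For $n=t=1000$, it lies between $27$ and $33$. In the latter case there is always a nominal prediction $Bu+\hat y$, with $\hat y$ independent of $u$, whose largest errors in any two opposite directions differ by a factor of at most $33$. Convexity alone gives the factor $1000$.

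**Remark 1.** For each fixed $u$, the upper bounds also hold when $B$ is unknown and the prior is $\|[A\ \ B]\|\le L$. It suffices to stack states and inputs in $z_1$ and $Z_1$, and to take $Y=X_+$.

### B. Extremal data

Let $B=I_n$, $L=1$ and $\beta=1$. Any triple $(X,Y,x_t)$ can then be recorded along a single trajectory: $X$ and $x_t$ determine $X_+$, and we choose $U=X_+-Y$.

It is enough to construct examples with $n=t=d$. Adding zero columns to $X$ and $Y$, with $\beta$ fixed, changes neither $\mathcal X_+(0)$ nor $\mathcal M$. If zero rows are added to $X$, $Y$ and $x_t$, the original sets are coordinate projections of the new ones, because taking submatrices and padding with zeros preserve contractions.

Let $\mathcal S$ be the set of pairs $(S,S')$ of positive semidefinite $d\times d$ matrices with $S_{ii}+S'_{ii}=1$ for all $i$. Given distinct positive numbers $\xi_1,\dots,\xi_d$, let $\mathcal D$ consist of the matrices $\Delta$ with

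$$\Delta_{ii}=S_{ii},\qquad\Delta_{ij}=\frac{2\big(\xi_iS_{ij}+\sqrt{\xi_i\xi_j}\,S'_{ij}\big)}{\xi_i-\xi_j}\quad(i\ne j),\qquad(S,S')\in\mathcal S.\tag{8}$$

**Proposition 4.** *The set $\mathcal D$ is attainable from model sets. For every $h\in\mathbb R^d$, the set $\mathcal Dh=\{\Delta h:\Delta\in\mathcal D\}$ is attainable from prediction sets (2).*

*Proof.* Let $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_d)$ and, for small $\varepsilon>0$, take

$$X=\Xi,\qquad Y=I+(1-\varepsilon)\Xi,\qquad x_t=\varepsilon^{-2}h.$$

Write $A=I-\varepsilon\Delta$. Then $Y-AX=I-\varepsilon\Delta'$, where $\Delta'=(I-\Delta)\Xi$. The set $\mathcal D_\varepsilon=(I-\mathcal M)/\varepsilon$ is therefore described by

$$\Delta+\Delta^\top\succeq\varepsilon\Delta^\top\Delta,\qquad\Delta'+\Delta'^\top\succeq\varepsilon\Delta'^\top\Delta'.\tag{9}$$

Put

$$S=\tfrac12(\Delta+\Delta^\top),\qquad S'=\tfrac12\,\Xi^{-1/2}(\Delta'+\Delta'^\top)\,\Xi^{-1/2}.$$

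Then $S_{ii}+S'_{ii}=1$. For $i\ne j$ we have

$$2S_{ij}=\Delta_{ij}+\Delta_{ji},\qquad2\sqrt{\xi_i\xi_j}\,S'_{ij}=-\xi_j\Delta_{ij}-\xi_i\Delta_{ji},$$

and the unique solution of these equations is (8). Hence $\mathcal D$ is exactly the set of $\Delta$ for which $S,S'\succeq0$, and it is compact.

By (9), the sets $\mathcal D_\varepsilon$ lie in $\mathcal D$ and increase as $\varepsilon\downarrow0$. Their union contains every $\Delta$ with $S,S'\succ0$. Such matrices are dense in the convex set $\mathcal D$, because $\Delta=I/2$ is one of them. Thus $\mathcal D_\varepsilon\to\mathcal D$.

Finally, $v=0$ is allowed in (2) for every $A\in\mathcal M$, and every allowed $v$ has $\|v\|\le1$. So $\mathcal X_+(0)$ is within Hausdorff distance $1$ of $\mathcal Mx_t$. It follows that $\varepsilon(x_t-\mathcal X_+(0))$ is within distance $\varepsilon$ of $\mathcal D_\varepsilon h$, and converges to $\mathcal Dh$. ∎

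*Proof of the lower bound in Theorem 1.* For $j=1,\dots,d$ and small $\delta>0$, choose

$$\psi_j=\frac{(2j-1)\pi}{2d},\qquad\xi_j=1+\delta\cot\psi_j,\qquad h_j=\frac1{\sin\psi_j}.$$

As $(S,S')$ ranges over $\mathcal S$, the sum $C=S+S'$ ranges over the set $\mathcal C$ of positive semidefinite matrices with unit diagonal. By (8), as $\delta\to0$,

$$\frac\delta2\,h_i(\Delta h)_i\longrightarrow f_i(C):=\sum_{j\ne i}\frac{C_{ij}}{\sin(\psi_j-\psi_i)}$$

uniformly on $\mathcal S$. Hence $K=f(\mathcal C)$ is attainable.

Let $\phi_l=l\pi/d$ for $l=1,\dots,d$, and define $W_{lj}=1/\big(d\sin(\phi_l-\psi_j)\big)$. The matrix $W$ is orthogonal: up to the signs of its rows and columns, it is the matrix (12) of Appendix A for $R=\sin2d\phi$ and $Q=\cos d\phi$. For $i\neq j$, we have the identity

$$\frac1{\sin(\phi-\psi_i)\sin(\phi-\psi_j)}=\frac{\cot(\phi-\psi_i)-\cot(\phi-\psi_j)}{\sin(\psi_i-\psi_j)}.$$

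It yields

$$(WCW^\top)_{ll}=1-\frac2{d^2}\sum_{i=1}^d\cot(\phi_l-\psi_i)\,f_i(C).$$

Thus $(WCW^\top)_{ll}=\ell_l(f(C))$ for an affine function $\ell_l$ that is nonnegative on $K$.

On $K$, these $d$ functions sum to $\operatorname{tr}C=d$. At any center $\hat y$ of $K$, one of them therefore satisfies $\ell_l(\hat y)\le1$. On the other hand, taking $C=\sigma\sigma^\top$ with $\sigma_j=\operatorname{sign}W_{lj}$ gives

$$\max_K\ell_l\ge\Big(\sum_j|W_{lj}|\Big)^2=\Lambda_d^2.$$

By (3), $1+s(K)\ge\Lambda_d^2$. ∎

*Proof of the lower bound in Theorem 2.* Choose $\xi_j=b^{4j}$ and $h_j=b^j$, with $b\ge2$. All entries of $S$ and $S'$ have modulus at most one, so (8) gives

$$|\Delta_{ij}|\le8\min\{1,b^{2(i-j)}\}\qquad(i\ne j).$$

Consequently $|\Delta_{ij}|h_j/h_i\le8/b$ for $i\ne j$, and $|(\Delta h)_i/h_i-S_{ii}|\le8d/b$. The diagonal of $S$ ranges over $[0,1]^d$. Letting $b\to\infty$ shows that this cube is attainable, and hence $\rho_{n,t}\ge\sqrt d$. ∎

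**Remark 2.** One may also require the past data to pass the consistency test of [1], whose noise budget is $\alpha\sqrt t$ rather than $\beta$. In Proposition 4, $\Delta=I/2$ gives $\|Y-AX\|<1$ for small $\varepsilon$. Since $\alpha\sqrt t=\sqrt{t/(t+1)}$ here, each example passes that test once enough zero columns are added. Both lower bounds, with $d=n$, therefore persist under this requirement if $t$ may be arbitrarily large.

### C. Model sets and additional bounds

Theorem 1 cannot be deduced from near-symmetry of the model set, and it does not extend to three bounds.

**Proposition 5.**

1. *For all $n,t\ge1$, the supremum of $s(\mathcal M)$ over nonempty model sets is at least $d-1$.*
2. *Over nonempty three-bound prediction sets (4) in $\mathbb R^n$ with $n+1$ data columns, the suprema of $s$ and $\rho$ both equal $n$.*

*Proof.* 1) The set $\mathcal C$ is an affine image of $\mathcal D$, so it is attainable from model sets. For $\sigma\in\{-1,1\}^d$, the function $C\mapsto\sigma^\top C\sigma/d$ is nonnegative on $\mathcal C$ and has maximum $d$. The average of these functions over $\sigma$ is $1$. By (3), $1+s(\mathcal C)\ge d$.

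2) The intersection of a two-bound set $\mathcal P$ with a ball $\{y:\|y-y_0\|\le b\}$ is a three-bound set. Indeed, append the column $y_0$ to $Y$ and the column $z_i$ to $Z_i$ for $i=1,2$, and set $Z_3=[0\ \cdots\ 0\ \ b]$ and $z_3=0$. The new column states that $y_0=y+bM_3$ with $\|M_3\|\le1$.

The cube construction with $t=n$ gives two-bound sets $\mathcal P_k$ and invertible affine maps $\Phi_k$ such that $\Phi_k(\mathcal P_k)\to[0,1]^n$. Let $H=\{y:\sum_iy_i\le1\}$. For large $k$, the set $\mathcal P_k$ meets the interior of the half-space $\Phi_k^{-1}(H)$. This interior is an increasing union of balls, so $\mathcal P_k\cap\Phi_k^{-1}(H)$ is a limit of three-bound sets.

Since the interior of $H$ meets the cube, the sets $\Phi_k(\mathcal P_k)\cap H$ converge to $[0,1]^n\cap H$. This is an $n$-simplex, for which $s=\rho=n$. ∎

## V. Conclusions

The number of norm bounds governs the worst-case shape of a one-step prediction set. One bound gives an ellipsoid, two bounds allow asymmetry $(4/\pi^2+o(1))\ln^2d$, and three bounds allow sets arbitrarily close to a simplex up to an affine map. In the setting of [1], a symmetric description therefore needs to lose only a squared logarithm, whereas an ellipsoid must lose at least $\sqrt d$ in the worst case.

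It remains open whether $\rho_{n,t}=O(\sqrt d)$, and whether the lower bounds hold for autonomous or single-input systems. Our proof establishes the existence of a good center, and we have not studied the cost of computing one.

## Appendix

### A. Proof of Lemma 2

The proof combines two classical ideas. Interpolation between interlacing nodes is an orthogonal map after suitable weighting, as in Clark's theory [11]. Changing the signs in one triangle of a matrix increases its norm by at most a logarithmic factor [12], and the expansion we use for this follows Mathias [13]. We give the details of both steps.

Let $G$ be a nonzero form of degree $l$ with $l$ distinct zeros $\chi_1,\dots,\chi_l$ modulo $\pi$. Every real or complex form $F$ of degree $l-1$ satisfies

$$F(\phi)=\sum_{j=1}^lF(\chi_j)\,\frac{G(\phi)}{G'(\chi_j)\sin(\phi-\chi_j)},\tag{10}$$

because both sides are forms of degree $l-1$ that agree at the $l$ points $\chi_j$.

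*Step 1: a quadrature identity.* Let $T$ be a form of degree $2k-2$, and choose $\phi_0$ with $R(\phi_0)\ne0$. Apply (10) with $G=R$ and $F(\phi)=T(\phi)\sin(\phi-\phi_0)$, and evaluate at $\phi_0$. This gives $\sum_\chi T(\chi)/R'(\chi)=0$, where $\chi$ runs over the $2k$ nodes. The zeros of $R$ are simple, so the signs of $R'$ at consecutive nodes alternate. With $\mu_i=1/|R'(\phi_i)|$ and $\nu_j=1/|R'(\psi_j)|$, we obtain

$$\sum_i\mu_iT(\phi_i)=\sum_j\nu_jT(\psi_j).\tag{11}$$

*Step 2: an orthogonal matrix.* Let $Q$ be a nonzero real form of degree $k$ that vanishes at the points $\psi_j$. By (10), every form $F$ of degree $k-1$ satisfies

$$\sqrt{\mu_i}\,F(\phi_i)=\sum_jO_{ij}\sqrt{\nu_j}\,F(\psi_j),\qquad O_{ij}:=\sqrt{\frac{\mu_i}{\nu_j}}\,\frac{Q(\phi_i)}{Q'(\psi_j)\sin(\phi_i-\psi_j)}.\tag{12}$$

The values $F(\psi_j)$ of a real form can be prescribed freely. Hence (11), applied to $T=F^2$, shows that $O$ is orthogonal.

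*Step 3: removing the signs.* Write $|O|$ for the entrywise absolute value of $O$. By interlacing, the sign $\epsilon_{ij}$ of $\sin(\phi_i-\psi_j)$ is $1$ for $i\ge j$ and $-1$ for $i<j$. Thus $|O|$ agrees with $(\epsilon_{ij}O_{ij})$ up to the signs of whole rows and columns.

For $p=1,\dots,k$, let $\omega_p=\exp(\mathrm i\pi(2p-1)/k)$ and

$$b_p=\frac1k\sum_{l=0}^{k-1}\omega_p^{-l}=\frac2{k(1-\omega_p^{-1})}.$$

For an integer $l$, the sum $\sum_p\omega_p^{\,l}$ equals $k(-1)^{l/k}$ if $k$ divides $l$, and vanishes otherwise. It follows that $\epsilon_{ij}=\sum_pb_p\omega_p^{\,i-j}$. Each matrix $(\omega_p^{\,i-j}O_{ij})$ is unitary, so

$$\big\|\,|O|\,\big\|\le\sum_p|b_p|=\Lambda_k.$$

*Step 4: conclusion.* In a nonnegative binary form, real linear factors have even multiplicity and the other factors occur in conjugate pairs. Hence $T_i=|F_i|^2$ for a complex form $F_i$ of degree $k-1$.

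Put $g_j=\sqrt{\nu_jT_0(\psi_j)}$. By hypothesis, $\sqrt{\nu_j}\,|F_i(\psi_j)|=g_j$ for every $i$. Then (12) gives $\sqrt{\mu_iT_i(\phi_i)}\le(|O|g)_i$. By Step 3 and (11),

$$\sum_i\mu_iT_i(\phi_i)\le\Lambda_k^2\|g\|^2=\Lambda_k^2\sum_i\mu_iT_0(\phi_i).\qquad∎$$

### B. The ellipsoidal bound in Proposition 3

Belloni and Freund [14] conjectured that $\rho(K)\le\sqrt{k\,s(K)}$ in dimension $k$; see [15] for recent work on this bound. A version with a weaker constant is enough here. We prove it in a form that preserves a reflection symmetry.

**Lemma 3.** *Every nonempty compact convex set $K\subset\mathbb R^k$ satisfies $\rho(K)\le2\sqrt{k(1+s(K))}$. If $K$ is invariant under an orthogonal reflection, the ellipsoids giving this bound can be chosen invariant as well.*

*Proof.* The claim is trivial for a point. Otherwise we work in the affine hull of $K$, and may assume that it has dimension $k$. Let $s=s(K)$ and let $\hat y$ be a center.

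For a probability measure $\eta$ on $K$, let $\bar y$ and $\Sigma$ be the mean and covariance of $\eta'=\frac12(\eta+\delta_{\hat y})$. By weak compactness, some $\eta$ maximizes $\det\Sigma$, and the maximum is positive. For this $\eta$, put

$$g(y)=(y-\bar y)^\top\Sigma^{-1}(y-\bar y).$$

Replace $\eta$ by $(1-\varepsilon)\eta+\varepsilon\delta_y$, with $y\in K$. The derivative of $\ln\det\Sigma$ at $\varepsilon=0$ is $\frac12\big(g(y)-\int g\,d\eta\big)$, and it cannot be positive. Therefore

$$g(y)\le\int g\,d\eta\le2\int g\,d\eta'=2k\qquad\text{for all }y\in K.$$

Next, let $\ell$ be an affine function with gradient $w$ that is nonnegative on $K$. Since $\ell(\hat y)\le2\ell(\bar y)$, inequality (3) gives

$$w^\top\Sigma w\le\int\ell^2\,d\eta'\le\ell(\bar y)\max_K\ell\le2(1+s)\,\ell(\bar y)^2.$$

So $\ell$ is nonnegative on the ellipsoid $\{g\le1/(2(1+s))\}$. As this holds for every such $\ell$,

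$$\Big\{g\le\frac1{2(1+s)}\Big\}\subseteq K\subseteq\{g\le2k\},$$

which proves the bound.

If $K$ is invariant under a reflection, choose $\hat y$ fixed by it, and average $\eta$ with its mirror image. The covariance of a mixture dominates the average of the covariances, and $\ln\det$ is increasing and concave. The averaged measure is therefore also a maximizer, and its ellipsoids are invariant. ∎

If $r=n$, Lemma 3 and the first bound of Proposition 3 give $\rho(\mathcal P)\le2\sqrt r\,\Lambda_{2r+2}$.

If $n>t+1$, apply Lemma 3 to $\mathcal P_0\subset\mathbb R^r$ and the reflection of the last coordinate. The two ellipsoids have a center of the form $(\bar y',0)$ and shape matrices proportional to $\operatorname{diag}(\Sigma',\sigma^2)$, with $\Sigma'\in\mathbb R^{t\times t}$. By (7), replacing this matrix by $\operatorname{diag}(\Sigma',\sigma^2I_{n-t})$ gives inner and outer ellipsoids for $\mathcal P$ with the same ratio. This completes the proof of Proposition 3. ∎
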